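\documentclass[aps,pre,reprint,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Cd}{C_d}
\newcommand{\mun}{\mu_n}
\newcommand{\distT}{D_{\TT}}
\newcommand{\Bh}{\widehat B}
\newcommand{\calM}{\mathcal{M}}

\begin{document}

\title{Neighborhood Matchings and a Short Proof of Botnet Localization in Sparse Random Geometric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that local clustering identifies a botnet in a random geometric network. The network has $n$ vertices on a torus of fixed dimension and edge probability $p_n\to0$, and the bots choose their edges independently of the geometry. Di Persio, Bet, and Outaleb proved that thresholding the degree and the local clustering coefficient recovers any set of $o(n)$ bots exactly, with probability tending to one, when $np_n/\log n\to\infty$. We prove their theorem for the same estimator and under the same hypotheses. Following Hoeffding, we write the clustering coefficient as an average over matchings of the neighborhood. Within a matching, the edges appear independently, and each bot affects at most one pair. The theorem then follows from the arithmetic--geometric mean inequality and Markov's inequality. The proof needs no bounded-differences inequality, no auxiliary clustering coefficient, and no separate treatment of the null hypothesis.
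\end{abstract}

\maketitle

\section{Introduction}
In a random geometric graph, randomly placed points are linked when they are close \cite{gilbert,penrose}. Such a graph is rich in triangles. The local clustering coefficient of Watts and Strogatz \cite{watts} records this at a single vertex, as the edge density of its neighborhood. Dall and Christensen computed the probability $\Cd$ that two neighbors of a vertex are linked \cite{dall}. It is a positive constant determined by the dimension $d$.

Bet, Bogerd, Castro, and van der Hofstad proposed a botnet model on this graph \cite{bet}. A hidden set of vertices, the bots, is wired at random, with the edge probability $p_n$ left unchanged. They detect the bots through isolated stars and graph distances, and they give conditions under which the number of mislabeled vertices is small compared with the size of the botnet. Di Persio, Bet, and Outaleb then showed that a clustering rule labels every vertex correctly, provided that there are $o(n)$ bots and the mean degree is of larger order than $\log n$ \cite[Theorem II.8]{dbo}. This exact localization theorem is our subject.

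The proof in \cite{dbo}, the only earlier one that we know, applies McDiarmid's inequality \cite{mcdiarmid} three times. It is applied to a vertex under the null, to a bot, and to an auxiliary coefficient computed from the genuine neighbors of a genuine vertex. A deterministic contamination estimate compares the auxiliary coefficient with the observed one. That estimate requires every genuine vertex to have few bot neighbors, which is supplied by a binomial upper-tail bound.

We look at a neighborhood one matching at a time. Disjoint pairs of neighbors are linked independently, whether they contain bots or not, so the generating function of the number of linked pairs is an explicit product. A bot lies in at most one pair and therefore alters at most one factor. The first fact replaces all three uses of bounded differences. The second replaces the auxiliary coefficient, the contamination estimate, and the upper-tail bound: the entire effect of $k$ bots is a factor $(1+p_n)^k$ in the error bound at a genuine vertex.

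Averaging over matchings and then using convexity is Hoeffding's method for U-statistics \cite[Sec.~5]{hoeffding}. Janson extended it to partly dependent sums \cite{janson}, and Ke recently used edge colorings to treat kernels that vary from pair to pair \cite{ke}. Applying Markov's inequality to a generating function is the Chernoff method \cite{chernoff}. The estimator, the conditional law of a neighborhood, and the union bound over vertices are as in \cite{dbo}. Our contribution is to apply Hoeffding's average to the whole neighborhood, bots included, so that one step handles both the dependence and the contamination.

The complete proof consists of Lemma \ref{lem:matching} and the three estimates in the proof of Theorem \ref{thm:main}. Two corollaries, which the proof does not use, show that the lemma also gives the clustering margin and the finite-sample testing bounds of \cite{dbo}.

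\section{Main results}
Fix $d\geq2$, put $V_n=\{1,\ldots,n\}$, and give the torus $\TT^d=\RR^d/\ZZ^d$ the distance $\distT$ induced by the Euclidean norm. For $p_n\in(0,1)$, let $r_n$ be the radius of a torus ball of volume $p_n$, and put $\mun=(n-1)p_n$. We assume throughout that $r_n<1/3$, which holds eventually when $p_n\to0$.

Each vertex $j$ has a uniform location $X_j\in\TT^d$, and each unordered pair $\{j,l\}$ has a Bernoulli coin $\xi_{jl}$ with parameter $p_n$. All these variables are independent. Given $B\subset V_n$, call the vertices in $B$ bots and the others genuine. A pair of genuine vertices is an edge when $\distT(X_j,X_l)\leq r_n$, and any other pair is an edge when $\xi_{jl}=1$. In both cases the edge has probability $p_n$. We write $P_B$ and $\Exp_B$ for probability and expectation in this model. The null hypothesis is the case $P_0=P_\varnothing$.

Let $N(i)$ be the set of neighbors of $i$, and let $D_i=|N(i)|$. The local clustering coefficient $C_i$ is the number of edges inside $N(i)$ divided by $\binom{D_i}{2}$, with $C_i=0$ if $D_i<2$. The constant $\Cd$ is the $P_0$-probability that two vertices are adjacent, given that both are adjacent to a prescribed third vertex. In other words, it is the probability that two independent uniform points of a ball of radius $r_n$ are within distance $r_n$. It is positive and does not depend on $n$ (Lemma \ref{app:constant}). The estimator of \cite{dbo} is
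$$
\Bh_n=\{i\in V_n: D_i\geq\mun/2,\ C_i\leq\Cd/2\}.
$$

We denote the generating function of a Bernoulli variable with parameter $q$ by
$$
g_q(z)=1-q+qz\leq e^{q(z-1)}.
$$
That of $\Bin(m,q)$ is $g_q(z)^m$. The following lemma bounds the generating function of $sC_i$ by a binomial one.

\begin{lemma}[Matching bound]\label{lem:matching}
Let $B\subset V_n$, let $s\geq1$ be an integer, and let $S\subset V_n\setminus\{i\}$ satisfy $|S|\geq2s$. If $i\in B$ and $z>0$, then
\begin{equation}\label{eq:bot}
\Exp_B[z^{sC_i}\mid N(i)=S]\leq g_{p_n}(z)^s.
\end{equation}
If $i\notin B$ and $0<z\leq1$, then
\begin{equation}\label{eq:genuine}
\Exp_B[z^{sC_i}\mid N(i)=S]\leq z^{-|S\cap B|}g_{\Cd}(z)^s.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $X_i=x$ and $N(i)=S$, and write $\Exp'$ for the resulting expectation. It suffices to prove both bounds for $\Exp'$ and then average over $x$. Given $X_i=x$, the event $N(i)=S$ constrains one variable for each $j\neq i$, namely $X_j$ if $i$ and $j$ are both genuine and $\xi_{ij}$ otherwise. The locations and coins therefore remain independent.

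Let $\calM$ be the family of all matchings consisting of $s$ disjoint pairs in $S$. For $M\in\calM$, let $Y_M$ count the pairs of $M$ that are edges. By symmetry, every pair in $S$ belongs to the same number of matchings, so $sC_i$ is the average of the $Y_M$. The arithmetic--geometric mean inequality gives
$$
z^{sC_i}\leq\frac1{|\calM|}\sum_{M\in\calM}z^{Y_M}.
$$
Whether $\{j,l\}$ is an edge depends only on $(X_j,X_l,\xi_{jl})$. Disjoint pairs use disjoint sets of variables, so
$$
\Exp'z^{Y_M}=\prod_{\{j,l\}\in M}g_{q_{jl}}(z),
$$
where $q_{jl}$ is the conditional probability of the edge $\{j,l\}$.

If $i\in B$, the event $N(i)=S$ constrains only the coins at $i$. Hence every $q_{jl}$ equals $p_n$, which gives \eqref{eq:bot}.

If $i\notin B$, its genuine neighbors are uniform in the ball of radius $r_n$ about $x$. Each pair avoiding $B$ thus has factor $g_{\Cd}(z)$. At most $|S\cap B|$ pairs of $M$ meet $B$. Since $z\leq1$, each of them has factor at most $1\leq z^{-1}g_{\Cd}(z)$. This gives \eqref{eq:genuine}.
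\end{proof}

The localization theorem needs only $z=2$ and $z=1/2$.

\begin{theorem}[Exact localization]\label{thm:main}
Suppose $\mun\geq4$, and put $s=\lfloor\mun/4\rfloor$. For every $B\subset V_n$, possibly empty,
\begin{equation}\label{eq:main}
P_B(\Bh_n\neq B)\leq2n\,(2/e)^{s\Cd/2}\,e^{(s+|B|)p_n}.
\end{equation}
In particular, if $d\geq2$ is fixed, $p_n\to0$, $\mun/\log n\to\infty$, and $(k_n)$ is an integer sequence with $1\leq k_n=o(n)$, then
$$
P_0(\Bh_n=\varnothing)\to1,
\qquad
\min_{|B|=k_n}P_B(\Bh_n=B)\to1.
$$
\end{theorem}

\begin{proof}
Put $k=|B|$ and $t=s\Cd/2$, and note that $\mun/2\geq2s$. A vertex can be mislabeled in three ways, and we apply Markov's inequality to each.

A genuine vertex $i$ may be selected. Then $D_i\geq2s$ and $sC_i\leq t$. Since $|N(i)\cap B|\sim\Bin(k,p_n)$, the bound \eqref{eq:genuine} with $z=1/2$ gives
\begin{equation}\label{eq:one}
\begin{aligned}
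P_B(i\in\Bh_n)
&\leq2^t\,\Exp_B[2^{-sC_i};\,D_i\geq2s]\\
&\leq2^t(1-\Cd/2)^s\,\Exp_B2^{|N(i)\cap B|}\\
&\leq(2/e)^t(1+p_n)^k.
\end{aligned}
\end{equation}
A bot $i$ may have large enough degree but too much clustering. By \eqref{eq:bot} with $z=2$,
\begin{equation}\label{eq:two}
P_B(D_i\geq\mun/2,\ sC_i>t)\leq2^{-t}(1+p_n)^s.
\end{equation}
Finally, a bot $i$ may have too few neighbors. Since $D_i\sim\Bin(n-1,p_n)$,
\begin{equation}\label{eq:three}
P_B(D_i<\mun/2)\leq2^{\mun/2}\,\Exp_B2^{-D_i}\leq(2/e)^{\mun/2}.
\end{equation}
Each of the three bounds is at most $(2/e)^te^{(s+k)p_n}$, because $1/2<2/e<1$ and $t\leq\mun/2$. At most two of them concern any one vertex. Summing over the vertices proves \eqref{eq:main}.

Under the asymptotic hypotheses, $s\sim\mun/4$, while $\log(2n)$, $sp_n$, and $k_np_n$ are all $o(\mun)$. Uniformly over $0\leq|B|\leq k_n$, the logarithm of the right-hand side of \eqref{eq:main} is therefore
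$$
-\left(\frac{1-\log2}{8}\,\Cd+o(1)\right)\mun\longrightarrow-\infty.
$$
The cases $B=\varnothing$ and $|B|=k_n$ give the two limits.
\end{proof}

This completes the proof of \cite[Theorem II.8]{dbo}. Another choice of $z$ gives the margin of \cite[Corollary II.9]{dbo}, where the lower bound for genuine vertices is $3\Cd/5$.

\begin{corollary}[Clustering margin]\label{cor:margin}
Fix $0<\gamma<\tau<\Cd$, and assume the asymptotic hypotheses of Theorem \ref{thm:main}. With $P_B$-probability tending to one, uniformly over $|B|\leq k_n$, every bot $i$ has $D_i\geq\mun/2$ and $C_i\leq\gamma$, and every genuine vertex $i$ with $D_i\geq\mun/2$ has $C_i>\tau$.
\end{corollary}

\begin{proof}
For bots, use \eqref{eq:three}, and use \eqref{eq:two} with $s\gamma$ in place of $t$. For a genuine vertex, the calculation \eqref{eq:one} with $z=\tau/\Cd$ gives
$$
\begin{aligned}
&P_B(D_i\geq\mun/2,\ C_i\leq\tau)
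\leq z^{-s\tau}g_{\Cd}(z)^s\,g_{p_n}(1/z)^{|B|}\\
&\quad\leq\exp\{-s\Cd(1-z+z\log z)+k_np_n/z\}.
\end{aligned}
$$
Here $1-z+z\log z=\int_z^1\log(1/u)\,du>0$. All three bounds are $o(1/n)$, so a union bound applies.
\end{proof}

The lemma also bounds the errors of the scan test, for a botnet of any size. The next statement implies \cite[Theorem II.6]{dbo}, where the coefficients in place of $2/3$ are $1/2$ and $1/4$.

\begin{corollary}[Errors of the scan test]\label{cor:scan}
Let $0<\eta<1$ and $p_n<\tau<\Cd$, and suppose $a=(1-\eta)\mun\geq2$. Let $A$ be the event that some vertex $i$ has $D_i\geq a$ and $C_i\leq\tau$. For every nonempty $B\subset V_n$,
$$
\begin{aligned}
P_0(A)&\leq ne^{-\frac23(\Cd-\tau)^2a},\\
P_B(A^c)&\leq e^{-\eta^2\mun/2}+e^{-\frac23(\tau-p_n)^2a}.
\end{aligned}
$$
\end{corollary}

\begin{proof}
Take $s=\lfloor\lceil a\rceil/2\rfloor$. Then $s\geq a/3$, and $D_i\geq a$ implies $D_i\geq2s$. For $z=e^{4(\tau-q)}$, Lemma \ref{app:bernoulli} gives
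$$
z^{-s\tau}g_q(z)^s\leq e^{-2s(\tau-q)^2}\leq e^{-\frac23(\tau-q)^2a}.
$$
Now apply Markov's inequality and Lemma \ref{lem:matching}. For $q=\Cd$ we have $z<1$, and the left-hand side bounds $P_0(D_i\geq a,\,C_i\leq\tau)$. Summing over $i$ proves the first claim. For $q=p_n$ we have $z>1$, and it bounds $P_B(D_b\geq a,\,C_b>\tau)$ for a fixed bot $b$. The second claim follows on adding
$$
P_B(D_b<a)\leq e^{\eta a+\mun(e^{-\eta}-1)}\leq e^{-\eta^2\mun/2},
$$
where we used $e^{-\eta}\leq1-\eta+\eta^2/2$.
\end{proof}

\section{Discussion}
The geometry enters the proof through a single number, the probability $\Cd$ that two genuine neighbors of a genuine vertex are linked. The joint behavior of overlapping pairs is never examined. Each asymptotic hypothesis controls one factor in \eqref{eq:main}: the degree condition controls $2n$, sparsity controls $e^{sp_n}$, and the size of the botnet controls $e^{|B|p_n}$.

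The same bound reaches somewhat beyond these hypotheses. Since $(1-\log2)/8>1/100+1/50$, it gives exact recovery for fixed $d$ and $p_n\to0$ as soon as $\mun\geq100\,\Cd^{-1}\log n$ and $k_n\leq\Cd n/50$. Thus a logarithmic mean degree and a small positive fraction of bots are allowed. We have not optimized these constants, and we do not address the lower-bound question raised in \cite{dbo}.

\section*{Data availability}
This work is theoretical and has no associated data.

\appendix
\section{A geometric fact and an auxiliary bound}
Both facts below are standard. The first confirms that $\Cd$ is a well-defined positive constant \cite{dall,dbo}. The second is the Bernoulli case of Hoeffding's lemma \cite{hoeffding} and is used only in Corollary \ref{cor:scan}.

\begin{lemma}[The clustering constant]\label{app:constant}
Let $U,U'$ be independent uniform points in the unit ball of $\RR^d$. For $r_n<1/3$,
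$$
\Cd=\Prob\{\|U-U'\|_2\leq1\}\geq4^{-d}.
$$
\end{lemma}

\begin{proof}
Two independent uniform points in the torus ball about $x$ can be written as $x+r_nU$ and $x+r_nU'$ modulo $\ZZ^d$. Adding a nonzero integer vector to $r_n(U-U')$ gives a vector of length at least $1-2r_n>r_n$. Their torus distance is therefore at most $r_n$ precisely when $\|U-U'\|_2\leq1$. This holds whenever $U$ and $U'$ both have norm at most $1/2$, an event of probability $4^{-d}$.
\end{proof}

\begin{lemma}[Bernoulli generating function]\label{app:bernoulli}
For $q\in[0,1]$ and $\lambda\in\RR$, one has $g_q(e^\lambda)\leq e^{q\lambda+\lambda^2/8}$.
\end{lemma}

\begin{proof}
The function $\varphi(\lambda)=\log g_q(e^\lambda)$ satisfies $\varphi(0)=0$, $\varphi'(0)=q$, and $\varphi''=\varphi'(1-\varphi')\leq1/4$. Taylor's theorem gives the claim.
\end{proof}

\begin{thebibliography}{11}

\bibitem{gilbert}
E. N. Gilbert, Random plane networks, J. Soc. Ind. Appl. Math. \textbf{9}, 533 (1961).

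\bibitem{penrose}
M. Penrose, \emph{Random Geometric Graphs} (Oxford University Press, Oxford, 2003).

\bibitem{watts}
D. J. Watts and S. H. Strogatz, Collective dynamics of `small-world' networks, Nature \textbf{393}, 440 (1998).

\bibitem{dall}
J. Dall and M. Christensen, Random geometric graphs, Phys. Rev. E \textbf{66}, 016121 (2002).

\bibitem{bet}
G. Bet, K. Bogerd, R. M. Castro, and R. van der Hofstad, Detecting a botnet in a network, arXiv:2005.10650 (2020).

\bibitem{dbo}
L. Di Persio, G. Bet, and Y. Outaleb, Local clustering tests and botnet localization in sparse random geometric networks, arXiv:2611.26487 (2026).

\bibitem{mcdiarmid}
C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics, 1989} (Cambridge University Press, Cambridge, 1989), pp. 148--188.

\bibitem{hoeffding}
W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).

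\bibitem{janson}
S. Janson, Large deviations for sums of partly dependent random variables, Random Struct. Algorithms \textbf{24}, 234 (2004).

\bibitem{ke}
Z. T. Ke, Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs, arXiv:2607.17048 (2026).

\bibitem{chernoff}
H. Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, Ann. Math. Stat. \textbf{23}, 493 (1952).

\end{thebibliography}

\end{document}
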